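\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{center}
{\Large Stable exhausters and cycle lengths of the Demyanov converter\\[1mm] for a prescribed function}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} The Demyanov--Ryabova conjecture, disproved by Roshchina, predicted that repeated dualization turns every finite min--max representation (exhauster) of a piecewise linear function into a stable one. We fix the function and ask which cycles its different exhausters can produce. We first show that every function has a stable exhauster, and that it has a self-dual one exactly when it is odd. We then show that in dimension at least two every function has exhausters of every even cycle length. Odd lengths require an odd function. In dimension at least three this is the only restriction, whereas in the plane a linear function has no cycle of odd length greater than one.

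\bigskip

\noindent\textbf{Key words.} Polytope, exhauster, Demyanov converter, piecewise linear function.

\smallskip

\noindent\textbf{AMS Subject Classification.} \textit{Primary} 52B11; \textit{Secondary} 49J52.

\section{Introduction}

In this work $N\geq2$, a \emph{family} is a finite nonempty set $\Re$ of nonempty polytopes of $\R^N$, and a \emph{direction} is a nonzero vector. We regard points as linear forms and write $x(d)$ for $\langle x,d\rangle$. The support function of a polytope $P$ is $h_P(d)=\max_{x\in P}x(d)$, and an extreme point $x$ of $P$ is \emph{$d$-active} if $x(d)=h_P(d)$. The \emph{converter} of Demyanov \cite{dem} sends $\Re$ to the family
\begin{equation}
\F(\Re)=\{\Omega_\Re(d):d\neq0\},\qquad
\Omega_\Re(d)=\conv\{x:\ x\text{ is $d$-active in some }P\in\Re\}.
\end{equation}
No new extreme point appears in this process, so the orbit $\Re_n=\F^n(\Re_0)$ of any family is eventually periodic. Its least eventual period is the \emph{cycle length} of $\Re_0$. Following Daniilidis and Petitjean \cite{DP}, we call $\Re$ \emph{stable} (or reflexive) if $\F^2(\Re)=\Re$, and \emph{self-dual} if $\F(\Re)=\Re$.

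\begin{itemize}
\item \textbf{Conjecture} (Demyanov--Ryabova, \cite{DR}). Every orbit reaches a stable family.
\end{itemize}

Sang \cite{sang} proved this for affinely independent extreme points. Daniilidis and Petitjean \cite{DP} proved it when the extreme points are in convex position and the family contains all polytopes of its minimal size on these points. Roshchina \cite{rosh} then refuted the conjecture with four polygons whose cycle length is $4$. To our knowledge, this is the only length greater than $2$ in the literature.

\smallskip

These results concern individual families. In nonsmooth analysis, however, a family serves to represent a function, and each function has many representations. A continuous function $f:\R^N\to\R$ is \emph{piecewise linear} if there is a finite set $E\subset\R^N$ such that $f(d)\in\{x(d):x\in E\}$ for all $d$. We then say that $E$ \emph{carries} $f$. Such a function is positively homogeneous, and every larger finite set carries it as well. A family $\Re$ is an (upper) \emph{exhauster} of $f$ if
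\[
f(d)=\min_{P\in\Re}h_P(d)\qquad\text{for all }d.
\]
Put $f^*(d)=-f(-d)$. The same sets carry $f$ and $f^*$, and $f$ is odd exactly when $f=f^*$. The first assertion below is the basic property of the converter \cite{dem}.

\begin{prop}[Parity]\label{parity}
If $\Re$ is an exhauster of $f$, then $\F(\Re)$ is an exhauster of $f^*$. If moreover $\Re$ has odd cycle length, then $f$ is odd.
\end{prop}

\noindent\textbf{Proof.} The polytope $\Omega_\Re(d)$ meets every $P\in\Re$, so
\[
h_{\Omega_\Re(d)}(e)\geq\max_{P\in\Re}\min_{x\in P}x(e)=f^*(e),
\]
with equality for $d=-e$. If the cycle length is odd, some family occurs in the orbit both at an even and at an odd time, whence $f=f^*$.\hfill$\square$

\bigskip

Let $\Len(f)$ be the set of cycle lengths of all exhausters of $f$. Our question is to determine $\Len(f)$. In particular, does every function have \emph{some} stable exhauster, and is there a function for which the conjecture holds for \emph{all} exhausters?

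Given a finite set $E$ carrying $f$, we put
\begin{equation}\label{caps}
K_f(d)=\conv\{x\in E:\ x(d)\geq f(d)\},\qquad \K_f=\{K_f(d):d\neq0\}.
\end{equation}

\begin{thm}[Stable exhausters exist]\label{stable}
Let $E$ carry $f$. Then $\K_{f^*}$ is an exhauster of $f$, and
\[
\F(\K_{f^*})=\K_f,\qquad \F(\K_f)=\K_{f^*}.
\]
Thus every piecewise linear function has a stable exhauster. It has a self-dual exhauster if and only if it is odd.
\end{thm}

\begin{thm}[Main result]\label{main}
Let $f:\R^N\to\R$ be piecewise linear, $N\geq2$.
\begin{itemize}
\item[(i)] If $f$ is not odd, then $\Len(f)=\{2,4,6,\ldots\}$.
\item[(ii)] If $f$ is odd and $N\geq3$, then $\Len(f)=\{1,2,3,\ldots\}$.
\item[(iii)] If $f$ is odd and $N=2$, then $\Len(f)\supset\{1\}\cup\{2,4,6,\ldots\}$, with equality when $f$ is linear.
\end{itemize}
\end{thm}

The conjecture therefore fails for every function, including $f=0$. The cycle length can even be set by adding redundant polytopes to a given family.

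\begin{cor}\label{enlarge}
Let $\Re_0$ be an exhauster of $f$ and let $p\geq2$ be even. There is an exhauster $\Re\supset\Re_0$ of $f$ such that $\F(\Re)$ lies on a cycle of length $p$.
\end{cor}

\begin{rem}
Theorem \ref{main} leaves one case undecided, namely odd lengths $p\geq3$ for odd nonlinear functions of two variables. Subsection \ref{ss-median} shows that such lengths do occur for some $f$.
\end{rem}

\textbf{Origin of the question and of the method.} In \cite{DP} the conjecture is traced back to the search for stable representations of polyhedral functions. The counterexample of \cite{rosh} shows that iteration need not find such a representation, but does not decide whether one exists.

The sets in (\ref{caps}) are those of Ovchinnikov's max--min formula \cite{ovch}. What is new here is their behaviour under $\F$. They also explain the result of \cite{DP}, where the family $\Re_1$ is $\K_f$ for an order statistic $f$ (Remark \ref{remDP}). From the reordering lemmas of \cite{DP} we borrow the device of moving a direction towards one that exposes a given point and stopping by the intermediate value theorem. We use it to show that the polytopes (\ref{caps}) are reproduced by $\F$ even when further points are attached to them. They form a fixed background, against which the attached points can be made to move periodically.

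\section{Preliminary results}

\noindent\textbf{Notation.} In this section $g$ is piecewise linear, $E$ is a finite set carrying $g$, and $Z$ is a finite set disjoint from $E$, whose elements we call \emph{free points}. Cones of directions never contain the origin. For a point $x$ of a polytope $P$ we write
\[
N_P(x)=\{e\neq0:\ x(e)=h_P(e)\}.
\]

The first lemma is essentially \cite[Lemma 4.1]{ovch}. We include a short proof.

\begin{lem}\label{ovlem}
For all $d,e\in\R^N$ there is $x\in E$ with $x(d)\geq g(d)$ and $x(e)\leq g(e)$.
\end{lem}

\noindent\textbf{Proof.} The function $\varphi(t)=g((1-t)d+te)-(1-t)g(d)-tg(e)$ is piecewise affine on $[0,1]$ and vanishes at both ends. Each of its pieces comes from a point of $E$. If the first piece has slope at most $0$, select it. Otherwise select the piece that arrives at the first positive zero of $\varphi$. The selected affine function is nonincreasing and vanishes somewhere in $[0,1]$, so it is nonnegative at $0$ and nonpositive at $1$.\hfill$\square$

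\begin{defi}~
\begin{itemize}
\item \textbf{(marking)} A \emph{marking for $g$} is a collection $U=(U_z)_{z\in Z}$ of cones of directions, not necessarily convex, such that $z\geq g$ on $U_z$.
\item \textbf{(presence)} A point $x\in E$ is \emph{present at $d$} if $x(d)\geq g(d)$. A free point $z$ is present at $d$ if $d\in U_z$. Other points are \emph{absent}. We denote by $P(d)$ the convex hull of the points present at $d$, and put $\Re(g,U)=\{P(d):d\neq0\}$.
\item \textbf{(successor)} The \emph{successor} $U'$ of $U$ is given by
\begin{equation}\label{succ}
U'_z=\bigcup_{d\in U_z}N_{P(d)}(z).
\end{equation}
That is, $e\in U_z'$ if and only if there is $d\in U_z$ such that $z(e)\geq x(e)$ for every point $x$ present at $d$.
\end{itemize}
\end{defi}

All our constructions rest on the following fact.

\begin{prop}[Only the marking moves]\label{key}
Let $U$ be a marking for $g$. Then $\Re=\Re(g,U)$ is an exhauster of $g^*$, the successor $U'$ is a marking for $g^*$, and for every direction $e$
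\begin{equation}\label{keyeq}
\Omega_\Re(e)=\conv\big(K_{g^*}(e)\cup\{z\in Z:\ e\in U_z'\}\big).
\end{equation}
In particular, $\F(\Re(g,U))=\Re(g^*,U')$.
\end{prop}

\noindent\textbf{Proof.} \textit{Step 1: the represented function.} Lemma \ref{ovlem}, applied to $d$ and $-e$, gives $h_{P(d)}(e)\geq g^*(e)$. By construction,
\begin{equation}\label{above}
x(d)\geq g(d)\qquad\text{for all }x\in P(d),
\end{equation}
so $h_{P(-e)}(e)\leq g^*(e)$. Hence $\Re$ is an exhauster of $g^*$, and $z\geq g^*$ on $U'_z$.

\smallskip

\textit{Step 2: the active points.} An $e$-active point of $P(d)$ is either a point $x\in E$, which then satisfies $x(e)\geq g^*(e)$, or a free point $z$ with $e\in U'_z$. This gives the inclusion $\subset$ in (\ref{keyeq}). Conversely, if $e\in U_z'$, then $z$ is a convex combination of the $e$-active points of some $P(d)$, so $z\in\Omega_\Re(e)$.

\smallskip

\textit{Step 3: $K_{g^*}(e)\subset\Omega_\Re(e)$.} If this fails, the polytope $Q=\conv(K_{g^*}(e)\cup\Omega_\Re(e))$ has an extreme point $x\notin\Omega_\Re(e)$. Then $x\in E$ and $x(e)\geq g^*(e)$, that is, $x(-e)\leq g(-e)$. The directions at which $x$ is the only maximizer over $Q$ form a nonempty open cone. Choose such a direction $n$ that is not parallel to $e$. By Proposition \ref{parity}, $\F(\Re)$ is an exhauster of $g$, so
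\[
x(n)\geq h_{\Omega_\Re(e)}(n)\geq g(n).
\]
By continuity there is $t\in[0,1]$ such that $d=(1-t)n-te\neq0$ satisfies $x(d)=g(d)$. In particular $x\in P(d)$.

Let $y$ be an $e$-active point of $P(d)$. All maximizers of $e$ over $P(d)$ lie in $\Omega_\Re(e)$, and $x$ does not, so $y(e)>x(e)$. Also $y\in Q\setminus\{x\}$, so $y(n)<x(n)$. It follows that $y(d)<x(d)=g(d)$, which contradicts (\ref{above}).\hfill$\square$

\bigskip

\noindent\textbf{Proof of Theorem \ref{stable}.} Apply Proposition \ref{key} with $Z=\emptyset$ to $g=f^*$ and to $g=f$. If $f$ is odd, the two families coincide. If $f$ has a self-dual exhauster, it is odd by Proposition \ref{parity}.\hfill$\square$

\begin{rem}\label{remDP}
Let $E$ be the set of extreme points of the members of $\Re_0$. Suppose that every member contains at least $r$ points of $E$, and that the convex hull of any $r$ points of $E$ is a member. Let $f(d)$ be the $r$-th smallest of the numbers $x(d)$, $x\in E$, counted with multiplicity. The definition of the converter gives $\Omega_{\Re_0}(d)=K_f(d)$, so Theorem \ref{stable} yields $\Re_1=\Re_3$. This recovers the main theorem of \cite{DP}, and convex position has not been used.
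\end{rem}

The next observation will show that our cycles are not shorter than claimed.

\begin{lem}\label{distinct}
If a free point $z$ is an extreme point of $\conv(E\cup Z)$, then the family $\Re(g,U)$ determines the cone $U'_z$.
\end{lem}

\noindent\textbf{Proof.} We have $z\in P(d)$ if and only if $d\in U_z$. Thus $U'_z$ is the union of the cones $N_P(z)$ over the members $P$ that contain $z$.\hfill$\square$

\section{Proof of the main result (Theorem \ref{main})}

\textbf{Extra notation.} Fix a finite set $E_0$ carrying $f$. The converter commutes with homotheties, so $\Len(\ep f)=\Len(f)$ for $\ep>0$. In Subsections \ref{ss-one} and \ref{ss-even} we choose finite sets $A$ and $Z$ that do not depend on $f$, and apply Proposition \ref{key} with
\[
g\in\{\ep f,\ep f^*\},\qquad E=\ep E_0\cup A.
\]
Let $\Gamma$ be a cone of directions whose intersection with the unit sphere is compact. For all small $\ep>0$ and both choices of $g$ the following hold.
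\begin{itemize}
\item[(S1)] A point of $A$ that is positive on $\Gamma$ is present throughout $\Gamma$. A point of $A$ that is negative on $\Gamma$ is absent throughout $\Gamma$.
\item[(S2)] A free point that is positive on $\Gamma$ is greater on $\Gamma$ than $g$ and than every point of $\ep E_0$.
\end{itemize}
We shall use (S1) and (S2) for finitely many cones only, none of which depends on $\ep$. We fix $\ep$ last, small enough for all of them.

\subsection{One free point: length $2$ and odd lengths}\label{ss-one}

\begin{lem}\label{polygon}
Let $p=2$, or let $p\geq3$ be odd and $N\geq3$. There are a polytope $\Pi\subset\R^{N-1}$ with $0$ in its interior, distinct extreme points $a_j$ of $\Pi$, and affine functions $\psi_j:\Pi\to[0,1]$, $j\in\mathbb Z/p\mathbb Z$, such that
\[
\psi_j^{-1}(1)=\{a_j\},\qquad\psi_j^{-1}(0)=\{a_{j-1}\}.
\]
\end{lem}

\noindent\textbf{Proof.} For $p=2$ take two opposite vertices of a cross-polytope. For odd $p$ put $\theta=\pi-\pi/p$ and $a_j=(\cos j\theta,\sin j\theta,0,\ldots,0)$. These are the vertices of a regular $p$-gon. Let $\Pi$ be the convex hull of this polygon, the remaining coordinate vectors and their negatives.

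Let $n_j$ be the unit vector at angle $j\theta+\pi/(2p)$ in the plane of the polygon. Then $-n_j$ lies at angle $(j-1)\theta-\pi/(2p)$. The normal cone of the polygon at $a_j$ consists of the angles within $\pi/p$ of $j\theta$. Hence $n_j$ attains its maximum over $\Pi$ only at $a_j$, and its minimum only at $a_{j-1}$. An affine rescaling of $n_j$ gives $\psi_j$.\hfill$\square$

\begin{prop}\label{oddprop}
If $f$ is odd and $p$ is as in Lemma \ref{polygon}, then $p\in\Len(f)$.
\end{prop}

\noindent\textbf{Proof.} Choose $\eta>0$ so that the sets $\{(1+\eta)\psi_j\geq1\}\subset\Pi$ are pairwise disjoint and do not contain $0$. Put $c_j=(1+\eta)\psi_j-\gamma$ with $0<\gamma<\eta$. As $\gamma\to0$, the set $\{c_{i+1}\leq0\}\subset\Pi$ shrinks to $a_i$, where $c_i$ tends to $1+\eta$. We may therefore fix $\gamma$ so that, on $\Pi$,
\begin{equation}\label{impl}
c_{i+1}\leq0\ \Longrightarrow\ c_i>1\qquad\text{for every }i.
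\end{equation}
Define
\[
D_j=\{a\in\Pi:\ c_i(a)\leq1\text{ for all }i\neq j\}.
\]
We have $a_i\in D_j$ exactly when $i=j$, so these sets are distinct. By (\ref{impl}), every $c_i$ with $i\neq j+1$ is positive on $D_j$. On the other hand $c_{j+1}(a_j)=-\gamma<0$.

Write directions as $(a,r)\in\R^{N-1}\times\R$, and identify an affine function of $a$ with the linear form that agrees with it on $r=1$. The only free point is $z(a,r)=r$. For each facet inequality $\phi(a)\leq1$ of $\Pi$, with $\phi$ linear, put $b_\phi=r+\kappa(\phi(a)-r)$. Here $\kappa>0$ is so small that all $b_\phi$ are positive on $\Pi\times\{1\}$. The inequalities $z\geq b_\phi$ together define the cone over $\Pi\times\{1\}$. Let $A$ consist of the forms $b_\phi$ and $c_j$, and let $U^j$ be the cone over $D_j\times\{1\}$. By (S2), $U^j$ is a marking for $g=g^*=\ep f$.

At each $d\in U^j$ all $b_\phi$, and all $c_i$ with $i\neq j+1$, are present. Hence $N_{P(d)}(z)\subset U^{j+1}$. At $d=(a_j,1)$ the form $c_{j+1}$ is absent, and (S2) gives $N_{P(d)}(z)=U^{j+1}$. By Proposition \ref{key},
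\[
\F(\Re(g,U^j))=\Re(g,U^{j+1}).
\]
The direction $(0,1)$ exposes $z$ in $\conv(E\cup\{z\})$, so these $p$ exhausters of $\ep f$ are distinct by Lemma \ref{distinct}.\hfill$\square$

\subsection{A counter: even lengths}\label{ss-even}

Fix $k\geq1$. We construct a cycle of length $2k+2$ for an arbitrary $f$. Like the example of \cite{rosh}, the construction has a mirror symmetry. Two free points $x$ and $\bar x$ each store a number $j\in\{0,\ldots,k\}$ in the position of one end of their cone. Further free points $y_i$ and fixed points $b_n$ lower this number by one every two steps. As long as $j\geq1$, each of $x,\bar x$ is present at the opposite end of the other's cone. At $j=0$ this stops being true, and the effect is to reset both numbers to $k$.

\medskip

\noindent\textbf{The points.} Write directions as $(s,r,w)\in\R\times\R\times\R^{N-2}$, and let $|w|$ be the maximum norm, with $|w|=0$ if $N=2$. Let $\Sigma$ consist of the zero form and of the coordinates of $w$ with both signs, so that $\max_{\sigma\in\Sigma}\sigma=|w|$. A bar denotes the image of a form or a cone under $s\mapsto-s$.

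Let $\delta>0$ be small. The sign $\approx$ indicates a limit as $\delta\to0$. For real $t\in[0,k+2]$ put
\[
\rho_t=\frac{10}{10-t\delta}\approx1,\qquad \ell_t=-\frac{8}{4-t\delta}\approx-2,\qquad\text{and put}\quad m=-\frac{10}{6-\delta}\approx-\frac53 .
\]
Thus $\rho_t$ increases and $\ell_t$ decreases with $t$. For $1\leq i\leq k$ and $0\leq n\leq k$ define
\begin{gather*}
x=50r-2s,\qquad y_i=40r+(8-i\delta)s,\\
v=47r,\qquad c=30r+7s,\qquad a=32r+4s,\qquad b_n=\beta_n(\rho_{n+3/2}\,r-s).
\end{gather*}
For $n\geq1$ we choose $\beta_n$ so that $b_n=x$ at $(\lambda_n,1,0)$, where $\lambda_n:=\ell_{n-1/2}$. We choose $\beta_0$ so that $\bar b_0=x$ at $(\rho_{k+1},1,0)$. Then $\beta_n\approx18$ for $n\geq1$ and $\beta_0\approx24$. We define $\lambda_0\approx-13/11$ by requiring $b_0=x$ at $(\lambda_0,1,0)$. Finally,
\begin{align*}
Z&=\{x,\bar x\}\cup\{y_i,\bar y_i:1\leq i\leq k\},\\
A&=(v+\Sigma)\cup(c+\Sigma)\cup(\bar c+\Sigma)\cup\{a,\bar a\}\cup\{b_n,\bar b_n:0\leq n\leq k\}.
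\end{align*}
We fix $\delta$ so small that all strict inequalities used below, which hold in the limit, hold for $\delta$. In particular
\begin{gather*}
-\tfrac{21}{10}<\ell_k<\lambda_k<\cdots<\ell_1<\lambda_1<m<-\tfrac32<\lambda_0<0,\qquad
1<\rho_1<\cdots<\rho_{k+2}<\tfrac54 .
\end{gather*}
Subtracting the forms gives the following equivalences. Comparison with a set means comparison with each of its members.
\begin{equation}\label{table}
\begin{array}{lcl@{\qquad}lcl}
x\geq v+\Sigma&\Leftrightarrow&|w|\leq3r-2s, & x\geq\bar x&\Leftrightarrow&s\leq0,\\[1mm]
x\geq y_i&\Leftrightarrow&s\leq\rho_ir, & x\geq\bar y_i&\Leftrightarrow&s\geq-10r/(6-i\delta),\\[1mm]
x\geq b_n&\Leftrightarrow&s\geq\lambda_nr, & x\geq\bar b_n&\Leftrightarrow&s\leq\mu_nr,\\[1mm]
y_i\geq a&\Leftrightarrow&s\geq\ell_ir, & y_i\geq\bar b_n&\Leftrightarrow&s\leq\nu_{i,n}r,\\[1mm]
y_i\geq c+\Sigma&\Leftrightarrow&|w|\leq10r+(1-i\delta)s, & y_i\geq v+\Sigma&\Leftrightarrow&|w|\leq(8-i\delta)s-7r.
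\end{array}
\end{equation}
Here $\mu_0=\rho_{k+1}$ and $\nu_{i,0}\approx1$, while $\mu_n\approx8/5$ and $\nu_{i,n}\approx11/5$ for $n\geq1$.

\medskip

\noindent\textbf{The cones.} Let
\begin{align*}
X[\alpha,\beta]&=\{r>0,\ \ \alpha r\leq s\leq\beta r,\ \ |w|\leq3r-2s\},\\
Y_i[\alpha,\beta]&=\{r>0,\ \ \alpha r\leq s\leq\beta r,\ \ |w|\leq10r+(1-i\delta)s\},\\
Q_i&=\{d\neq0:\ y_i\geq v+\Sigma\text{ and }y_i\geq c+\Sigma\text{ at }d\}.
\end{align*}
We record three groups of facts about them.

\begin{itemize}
\item[(X)] On $X[\lambda_k,\frac32]$ the forms $x$ and $v+\Sigma$ are positive, and $a,\bar a,c,\bar c$ are smaller than $v$. Hence $x$ dominates there all points of $E$ except possibly the $b_n$ and $\bar b_n$.

\item[(Y)] On $Y_i[\ell_i,\frac54]$ the forms $y_i$, $v+\Sigma$ and $c+\Sigma$ are positive. For the last of these, use $c-|w|\geq20r+(6+i\delta)s$. Moreover $X[\alpha,0]\subset Y_i[\alpha,0]$ whenever $\alpha\geq-7/3$.

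\item[(Q)] On $Q_i$ we have $s>0$, the forms $y_i$, $a$, $\bar b_0$ and $c+\Sigma$ are positive, and $y_i$ dominates all points of $E$ except possibly the $\bar b_n$.
\end{itemize}
To verify (Q), note that $Q_i$ projects onto the plane cone spanned by $(s,r)=(7,8-i\delta)$ and $(10,i\delta-1)$, without its origin. The limiting values at these two vectors are
\[
\begin{array}{c|ccccc}
 &y_i&a&\bar b_0&b_n&20r+6s\\\hline
(7,8)&376&284&360&\leq24&202\\
(10,-1)&40&8&216&<0&40
\end{array}
\]
and $s>0$ gives $\bar a<a$ and $\bar c<c$.

\medskip

\noindent\textbf{The markings.} For $0\leq j\leq k$, a marking $U$ is \emph{of type $j$} if
\[
U_x=X[\lambda_j,\tfrac32],\qquad Y_i[\ell_i,0]\subset U_{y_i}\subset Y_i[\ell_i,\tfrac54]\quad(1\leq i\leq k),
\]
and the mirror images of these conditions hold for $\bar x$ and $\bar y_i$. Put $j^+=j$ for $j\geq1$, and $0^+=k+1$. We define one specific marking $V^j$ by
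\[
V^j_x=X[m,\rho_{j^+}],\qquad
V^j_{y_i}=\begin{cases}Q_i\cap\{y_i\geq x\}&\text{if $N=2$ and $i<j$ (the \emph{exceptional case}),}\\ Q_i&\text{otherwise,}\end{cases}
\]
and by the mirror images for $\bar x$ and $\bar y_i$. By (S2), these are markings for both choices of $g$. The next two lemmas also hold for both choices. Their proofs use $g$ only through (S1) and (S2), so by symmetry it is enough to treat $x$ and the $y_i$.

\begin{lem}\label{stepA}
The successor of any marking $U$ of type $j$ is $V^j$.
\end{lem}

\noindent\textbf{Proof.} \textit{Step 1: the points $y_i$.} By (Y), the sets $v+\Sigma$ and $c+\Sigma$ are present throughout $U_{y_i}$. In the exceptional case so is $x$, because $\lambda_j<\ell_i$. Hence $U'_{y_i}\subset V^j_{y_i}$.

For the converse take $d=(\ell_i,1,w)$, with $|w|=15/2$ if $N\geq3$. Then $d\in U_{y_i}$, since $10+(1-i\delta)\ell_i\approx8$. Since $3-2\ell_i\approx7$, the point $x$ is present at $d$ only in the exceptional case. The only other free points that can be present are the $y_n$ with $n\geq i$, and these are at most $y_i$ when $s>0$. All $\bar b_n$ are absent. By (Q), $N_{P(d)}(y_i)\supset V^j_{y_i}$.

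\smallskip

\textit{Step 2: $U'_x\subset V^j_x$.} Let $d=(s,1,w)\in U_x$ and $(s',r',w')\in N_{P(d)}(x)$. The set $v+\Sigma$ is present at $d$, so $|w'|\leq3r'-2s'$.

If $s\leq0$, then $b_0$ is present and $s'\geq\lambda_0r'$. If $s\geq0$, then $\bar y_1$ is present and $s'\geq mr'$. Either inequality, together with the preceding one, forces $r'>0$. We normalize $r'=1$ and obtain $s'\geq m$.

It remains to bound $s'$ from above.
\begin{itemize}
\item If $s\leq0$, put $i=\max\{j,1\}$. Since $\ell_i<\lambda_j$, (Y) shows that $y_i$ is present. Thus $s'\leq\rho_i\leq\rho_{j^+}$.
\item If $s\geq0$ and $j\geq1$, then $\bar x$ is present, since $-\lambda_j>3/2$. Thus $s'\leq0$.
\item If $s\geq0$ and $j=0$, then $\bar b_0$ is present. Thus $s'\leq\rho_{k+1}$.
\end{itemize}

\textit{Step 3: $U'_x\supset V^j_x$.} At $d=(\frac32,1,0)$ all $y_i$ and all $b_n$ are absent, and so is $\bar x$ if $j=0$. By (\ref{table}), $x$ dominates all $\bar y_i$ and all $\bar b_n$ on $X[m,\rho_{k+1}]$. By (X), the cone $N_{P(d)}(x)$ therefore contains $X[m,\rho_{k+1}]$ if $j=0$, and contains $X[m,0]$ if $j\geq1$.

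For $j\geq1$ we also use $d=(\lambda_j,1,0)$. There $\bar x$, all $\bar y_i$, all $\bar b_n$ and the $y_i$ with $i<j$ are absent. By (\ref{table}) and (X), $N_{P(d)}(x)\supset X[0,\rho_j]$.\hfill$\square$

\begin{lem}\label{stepB}
The successor $W$ of $V^j$ is of type $j^+-1$.
\end{lem}

\noindent\textbf{Proof.} Put $u=j^+-1$, so that $V_x^j=X[m,\rho_{u+1}]$.

\smallskip

\textit{Step 1: the points $y_i$.} By (Q), the forms $a$, $\bar b_0$ and $c+\Sigma$ are present throughout $V^j_{y_i}$. By (\ref{table}), every direction of $W_{y_i}$ then satisfies $\ell_ir\leq s\leq\nu_{i,0}r$ and $|w|\leq10r+(1-i\delta)s$. Thus $W_{y_i}\subset Y_i[\ell_i,\frac54]$.

Next take $d=(10,i\delta-1,0)$. It lies in $Q_i$ and $x(d)<0<y_i(d)$, so $d\in V^j_{y_i}$. Since $r<0<s$ at $d$, the points $x$, $\bar x$ and all $\bar y_n$ are absent. For $n>i$ we have $10r+(1-n\delta)s<0$ at $d$, so $y_n$ is absent. The forms $v+\Sigma$, $\bar c+\Sigma$, $\bar a$ and all $b_n$ are negative at $d$, hence absent. On $Y_i[\ell_i,0]$ the point $y_i$ dominates all remaining points, namely $a$, $c+\Sigma$, the $\bar b_n$, the $y_n$ with $n\leq i$, and $\ep E_0$. Thus $W_{y_i}\supset Y_i[\ell_i,0]$.

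\smallskip

\textit{Step 2: the point $x$.} The forms $v+\Sigma$ and $b_u$ are positive on $V^j_x$, the latter because $\rho_{u+1}<\rho_{u+3/2}$. Hence $W_x\subset X[\lambda_u,\frac32]$.

At $d=(m,1,0)$ the point $\bar x$, all $y_i$ and all $\bar b_n$ are absent. By (\ref{table}) and (X), $N_{P(d)}(x)\supset X[0,\frac32]$. At $d=(\rho_{u+1},1,0)$ all $\bar y_i$ are absent. So are the $b_n$ with $n<u$, since then $\rho_{n+3/2}<\rho_{u+1}$. By (\ref{table}) and (X), $N_{P(d)}(x)\supset X[\lambda_u,0]$.\hfill$\square$

\begin{prop}\label{evenprop}
For every piecewise linear $f$ and every $k\geq1$ we have $2k+2\in\Len(f)$.
\end{prop}

\noindent\textbf{Proof.} The families $\Re(\ep f^*,V^j)$ are exhausters of $\ep f$. By Proposition \ref{key} and Lemmas \ref{stepA} and \ref{stepB}, the map $\F^2$ acts on their markings by
\[
V^k\mapsto V^{k-1}\mapsto\cdots\mapsto V^0\mapsto V^k.
\]
So $2k+2$ is a period. During one period the cone of $x$ runs through the $2k+2$ distinct cones $X[m,\rho_{j+1}]$ and $X[\lambda_j,\frac32]$, $0\leq j\leq k$. At $(-\frac12,1,0)$ the form $x$ equals $51$, and every other point of $E\cup Z$ is at most $49$. By Lemma \ref{distinct}, the $2k+2$ families are distinct.\hfill$\square$

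\subsection{Linear functions in the plane}\label{ss-plane}

We now show that $N\geq3$ cannot be dropped from Theorem \ref{main}(ii).

\begin{prop}\label{planeprop}
If $N=2$ and $f$ is linear, then $\Len(f)$ contains no odd number greater than $1$.
\end{prop}

\noindent\textbf{Proof.} Let $(\Re_t)_{t\in\mathbb Z}$ be an orbit of exhausters of $f$ with an odd period. We show that it is constant. After a translation $f=0$, so every polytope contains $0$. By periodicity, the set $E$ of extreme points of the members of $\Re_t$ does not depend on $t$. We may assume $E\neq\{0\}$. Write $\Omega_t(d)=\Omega_{\Re_{t-1}}(d)$ and $h_t(d,e)=h_{\Omega_t(d)}(e)$.

\smallskip

\textit{Step 1: monotonicity.} If $d'$ lies on an arc of length less than $\pi$ with ends $d$ and $e$, then
\begin{equation}\label{mono}
h_t(d',e)\geq h_t(d,e).
\end{equation}
Indeed, we may assume $d'=\alpha d+\beta e$ with $\alpha\geq0$ and $\beta>0$. If $x$ is $d$-active and $x'$ is $d'$-active in the same polytope, then $(x'-x)(d)\leq0\leq(x'-x)(d')$. Hence $x'(e)\geq x(e)$.

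\smallskip

\textit{Step 2: generic directions.} This reduction is due to Sang \cite{sang}. Remove from the unit circle the directions at which two distinct points of $E\cup\{0\}$ take the same value. Choose one direction in each remaining open arc, and call the resulting finite set $D$. For $e\in D$, a polytope with extreme points in $E$ has a single $e$-active point, which we call its \emph{$e$-top}. Let $T_t(x)$ be the set of $d\in D$ such that $x$ is the $d$-top of a member of $\Re_{t-1}$.

For $d\in D$ we have $\Omega_t(d)=\conv\{x:d\in T_t(x)\}$. For a removed direction $d$ with neighbours $d^\pm\in D$ we have $\Omega_t(d)=\conv(\Omega_t(d^-)\cup\Omega_t(d^+))$. Consequently the sets $T_t(x)$ determine $\Re_t$. Moreover, $e\in T_{t+1}(x)$ if and only if $x$ is the $e$-top of $\Omega_t(d)$ for some $d\in D$, and any such $d$ belongs to $T_t(x)$.

For $x\in E\setminus\{0\}$, the sets $T_t(x)$ are nonempty and lie in the open half-circle $\{x>0\}$, which we order counterclockwise. Let $L(x)$ and $R(x)$ be the first and last elements of $\bigcup_tT_t(x)$. Call $x$ \emph{steady} if $L(x),R(x)\in T_t(x)$ for every $t$.

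\smallskip

\textit{Step 3: all nonzero points are steady.} Suppose not. Choose an arc $[L,R]$ that is maximal for inclusion among the arcs $[L(x),R(x)]$ of nonsteady nonzero points. Among the nonsteady points with this arc, choose $x$ maximizing $x(L)+x(R)$. We claim that
\begin{equation}\label{claim}
L\in T_\tau(x)\ \Longrightarrow\ R\in T_{\tau+1}(x).
\end{equation}
If (\ref{claim}) fails, the $R$-top $y$ of $\Omega_\tau(L)$ satisfies $y(R)>x(R)>0$, and its arc contains $[L,R]$. We look for a \emph{steady} point $z$ with these two properties. If $y$ is steady, take $z=y$.

Otherwise the choice of $x$ shows that $y$ has arc $[L,R]$ and that $y(L)<x(L)$. Let $R^+$ follow $R$ in $D$, and let $e$ be the removed direction between them. Since $R$ is a positive combination of $L$ and $e$, we get $y(e)>x(e)\geq0$. Let $z$ be the $R^+$-top of $\Omega_\tau(L)$. Then $z(e)=y(e)>x(e)$, and therefore $z(R)>x(R)$. As $z$ is positive at $L$ and at $e$, its arc contains $[L,R^+]$. By maximality of $[L,R]$, the point $z$ is steady.

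By the definition of $R$, there are $t$ and $d\in[L,R]$ such that $x$ is the $R$-top of $\Omega_t(d)$. Since $z$ is steady, $z\in\Omega_t(L(z))$. Now (\ref{mono}) gives the contradiction
\[
x(R)=h_t(d,R)\geq h_t(L(z),R)\geq z(R)>x(R).
\]
This proves (\ref{claim}). By symmetry, $R\in T_\tau(x)$ implies $L\in T_{\tau+1}(x)$. The nonempty set of times $\tau$ with $L\in T_\tau(x)$ is thus invariant under $\tau\mapsto\tau+2$. It also has an odd period, so it is all of $\mathbb Z$. By (\ref{claim}), $x$ is steady, a contradiction.

\smallskip

\textit{Step 4: the orbit is constant.} Let $d,e\in D$, let $t,\tau$ be any times, and let $z$ be the $e$-top of $\Omega_\tau(d)$. If $z=0$, then $h_t(d,e)\geq0=h_\tau(d,e)$. If $z\neq0$, then $d$ and $e$ lie in $[L(z),R(z)]$, so $d$ lies between $e$ and one end $d_0$ of this arc. By steadiness and (\ref{mono}),
\[
h_t(d,e)\geq h_t(d_0,e)\geq z(e)=h_\tau(d,e).
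\]
Hence $h_t(d,e)$ does not depend on $t$. Since $e$ separates the points of $E$, neither does the $e$-top of $\Omega_t(d)$. By Step 2, the sets $T_t(x)$ and the families $\Re_t$ do not depend on $t$.\hfill$\square$

\subsection{Conclusion}

\noindent\textbf{Proof of Theorem \ref{main}.} Proposition \ref{evenprop} gives all even lengths from $4$ on. If $f$ is not odd, Proposition \ref{parity} excludes odd lengths, and Theorem \ref{stable} then gives the length $2$. This proves (i). If $f$ is odd, Theorem \ref{stable} gives the length $1$. Proposition \ref{oddprop} gives the length $2$ and, for $N\geq3$, all odd lengths from $3$ on. Together with Proposition \ref{planeprop}, this proves (ii) and (iii).\hfill$\square$

\bigskip

\noindent\textbf{Proof of Corollary \ref{enlarge}.} Take for $E_0$ the set of extreme points of the members of $\Re_0$. After rescaling by $1/\ep$ where needed, the proof above provides a family $\Re'=\Re(f^*,U)$ on a cycle of length $p$, built on a set $E\supset E_0$. The union $\Re=\Re_0\cup\Re'$ is an exhauster of $f$. An $e$-active point $x$ of a member of $\Re_0$ satisfies $x(e)\geq f(e)$, so $x\in K_f(e)\subset\Omega_{\Re'}(e)$ by (\ref{keyeq}). Hence $\F(\Re)=\F(\Re')$.\hfill$\square$

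\subsection{Linearity cannot be replaced by oddness}\label{ss-median}

Let $f(d)$ be the median of the values at $d$ of the three unit vectors of $\R^2$ at angles $0^\circ$, $120^\circ$ and $240^\circ$. This function is odd, and we show that $3\in\Len(f)$. We identify unit vectors with their angles, so that $f(\theta)=-\sin(30^\circ-|\theta|)$ for $|\theta|\leq60^\circ$.

Let $E$ consist of these three vectors and of the six vectors of length $1/5$ at angles $5^\circ+120^\circ j$ and $225^\circ+120^\circ j$. The only free point is $0$. The arcs $I_j=[-25^\circ,15^\circ]+120^\circ j$ define markings, since $f<0$ on them.

The vectors at $5^\circ$ and $225^\circ$ are present throughout $I_0$. The first is positive there. For the second it suffices to compare with $f$ at $-25^\circ$, $0^\circ$ and $15^\circ$, because $f$ is linear in between. Its values there exceed $-0.07$, $-0.15$ and $-0.18$, while those of $f$ are below $-0.08$, $-0.49$ and $-0.25$. These two vectors confine $N_{P(d)}(0)$ to $[95^\circ,135^\circ]=I_1$ for every $d\in I_0$.

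At $d=-25^\circ$ the vectors at $105^\circ$, $120^\circ$ and $125^\circ$ take values below $-0.12<f(d)$, so they are absent. All other points of $E$ lie between $225^\circ$ and $365^\circ$. Thus $N_{P(d)}(0)=I_1$ and $0\notin K_f(d)$. By rotational symmetry, $\F(\Re(f,I_j))=\Re(f,I_{j+1})$. For this same $d$, formula (\ref{keyeq}) shows that $0\in\Omega_{\Re(f,I_j)}(d)$ exactly when $j\equiv2\pmod3$. The cycle therefore has length $3$.

In the plane, then, $\Len(f)$ depends on more than the parity of $f$. We do not know which odd lengths a general odd function of two variables admits.

\end{document}
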